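# A Short Error Analysis for Deep Micro Solvers in Rough-Wall Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ström, Tornberg and Öktem showed that the training loss of a learned micro solver controls the error in the slip amount, and hence in the macroscopic flow, in a heterogeneous multiscale method for rough-wall Stokes flow. We give a shorter, self-contained proof. The slip error satisfies one almost sure inequality that is affine in a sum of squared errors, so the statistical estimate follows by linearity of expectation. The macroscopic error is then bounded by inserting two test functions in the weak formulation. Under the same hypotheses, the argument gives explicit constants and improves the dependence on the training error $\delta$ from $\delta^{1/2}$ to $\delta^{2/3}$. It also covers a parameter range in which the original statement needs a correction.

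## 1. Introduction

Viscous flow over a rough surface is expensive to simulate when the roughness is much finer than the domain. A *wall law* replaces the rough surface by a smooth one, on which the velocity is proportional to the shear. The proportionality factor is the *slip amount*. Jäger and Mikelić justified such laws for periodic roughness [7], and Basson and Gérard-Varet did so for random roughness [3].

Carney and Engquist [4] compute the slip amount with the *heterogeneous multiscale method* (HMM) [5]. They solve *micro problems* at $N$ points on the wall and interpolate the results. Each micro problem contributes a ratio of two linear functionals of its boundary data. Ström, Tornberg and Öktem [8] train a neural operator to predict the *Riesz representors* of these functionals from the wall geometry.

The main theorem of [8] relates the training error $\delta$ to the difference between the learned slip amount $\tilde\alpha$ and the exact one $\alpha$. In the notation of section 2, it states that for a suitable $N$,

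$$
\mathbb E\,\|\tilde\alpha-\alpha\|_\infty\le 2\gamma_1C\sqrt{\delta|\Gamma_0|\gamma_2/(\gamma_1\gamma_3)}
\tag{1.1}
$$

[8, Theorem 5.7]. A stability estimate transfers this bound to the macroscopic flow [8, Proposition 5.8].

The proof in [8], which is the only one we know of, has several stages. A lemma on ratios of random variables gives a pointwise first moment bound. This is fed into a separate interpolation theorem, where $N$ is optimized. The stability estimate uses an auxiliary quadratic inequality and two energy estimates, which involve a $C^2$ extension of the boundary data and its normal derivative.

### 1.1. Outline and Contributions

We bound the slip error for each realization of the wall and take a single expectation at the end. This removes the ratio lemma and both intermediate probabilistic estimates. It also retains the second moments supplied by the training loss, which is why the rate improves. For the macroscopic flow, we apply $p\cdot q\le\frac14|p+q|^2$ twice under the integral sign. No normal derivative is estimated, no regularity beyond $H^1$ is used, and the stability estimate needs no upper bound on the slip amount.

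Two comments on (1.1) are needed. First, the letter $C$ in [8] stands for the constants of several hypotheses and for their products. We read it as a constant independent of $\delta$ and of the roughness scale. Second, the proof in [8] sets $N$ equal to a real number $N_*$, and so tacitly requires $N_*\ge1$. We prove (1.1) in that range and show that it is false as $N_*\to0$. Our own bound holds for all parameter values.

The factorization (3.3) and the splitting in the first line of (3.5) also appear in [8]. Controlling a maximum of dependent variables by a sum of powers is standard, see Arnold [2]. Completing a square in the weak formulation is familiar from monotonicity estimates in inverse problems. Harrach and Meftahi [6] give such an estimate for Robin coefficients and trace the idea to Ikehata and to Kang, Seo and Sheen. Energy bounds uniform in the Navier friction coefficient were obtained by Acevedo et al. [1]. None of the results of these papers is used in our proofs.

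Section 2 collects the hypotheses, and section 3 contains the proof. Section 4 discusses its scope. The counterexample for small $N_*$ is in the appendix.

## 2. A Flow Problem with Learned Slip

We use the setting of [8] at a fixed roughness scale $\epsilon>0$. Let $\Omega_0\subset\mathbb R^2$ be a bounded Lipschitz domain with outward unit normal $\nu$ and unit tangent $\tau$. The *smooth wall* $\Gamma_0\subset\partial\Omega_0$ is compact and has length $|\Gamma_0|>0$. We write $\|\cdot\|_\infty$ for the supremum norm on $\Gamma_0$, and $|w|_{H^1}=\|\nabla w\|_{L^2(\Omega_0)}$.

### 2.1. Macro Problem

Given a positive function $\alpha\in C(\Gamma_0)$, the macroscopic velocity solves

$$
\begin{cases}
-\Delta u+\nabla p=0,\quad \nabla\cdot u=0&\text{in }\Omega_0,\\
u+(\alpha\,\tau\cdot\partial_\nu u)\tau=0&\text{on }\Gamma_0,\\
u=g&\text{on }\partial\Omega_0\setminus\Gamma_0.
\end{cases}
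$$

As in [8, section 8.6], we take $g$ to have a divergence-free extension $G$ that vanishes on $\Gamma_0$. The no-slip flow is one possible choice. There $G$ is of class $C^2$, whereas $G\in H^1(\Omega_0,\mathbb R^2)$ is enough here.

Let $V$ be the space of divergence-free $H^1$ fields that vanish on $\partial\Omega_0\setminus\Gamma_0$ and are tangential on $\Gamma_0$. An $H^1$ solution is a field $u\in G+V$ such that

$$
\int_{\Omega_0}\nabla u:\nabla w+\int_{\Gamma_0}\frac{u\cdot w}{\alpha}=0
\qquad\text{for all }w\in V.
\tag{2.1}
$$

This is the usual weak form, since $(\partial_\nu u-p\nu)\cdot w=-u\cdot w/\alpha$ on $\Gamma_0$. It has a unique solution by the Lax–Milgram theorem.

### 2.2. Micro Problem

Each $x\in\Gamma_0$ carries a random micro domain $Y_x$, in which a Stokes flow is driven by boundary data $h$. The integrals of its tangential velocity and of its shear along an *evaluation line* are $\langle r_1,h\rangle$ and $\langle r_2,h\rangle$. Here $r_1,r_2$ are the Riesz representors, and inner products and norms are those of $L^2(\partial Y_x,\mathbb R^2)$. The network returns approximations $s_1,s_2$ of $r_1,r_2$. We suppress the dependence of these five fields on $x$.

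The exact slip amount at $x$, and the learned slip amount at a node $x_n$, are

$$
\alpha(x)=\frac{\langle r_1,h\rangle}{\langle r_2,h\rangle},
\qquad
\tilde\alpha_n=\frac{\langle s_1,h\rangle}{\langle s_2,h\rangle}\bigg|_{x=x_n}.
$$

The next two assumptions are those of [8, Corollary 5.3 and Assumption 2].

**Assumption 1.** There are $\eta_1,\eta_2,\delta>0$ such that, at every $x\in\Gamma_0$, the *alignment conditions*

$$
|\langle r_1,h\rangle|\ge\eta_1\|r_1\|\|h\|>0,
\qquad
|\langle s_2,h\rangle|\ge\eta_2\|s_2\|\|h\|>0
$$

hold almost surely, and the *training losses* satisfy

$$
\mathbb E\,\frac{\|s_1-r_1\|^2}{\|r_1\|^2}\le\delta^2,
\qquad
\mathbb E\,\frac{\|s_2-r_2\|^2}{\|s_2\|^2}\le\delta^2 .
$$

**Assumption 2.** There are $C_0,\gamma_1,\gamma_3>0$ such that, almost surely, $\alpha$ is defined on all of $\Gamma_0$ and satisfies $\|\alpha\|_\infty\le C_0\gamma_1$ and $\operatorname{Lip}(\alpha)\le C_0\gamma_1/\gamma_3$.

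Nothing is assumed about the dependence between different points of the wall.

### 2.3. Interpolation Operator

For each $N\ge1$, fix nodes $x_1,\dots,x_N\in\Gamma_0$ such that every point of $\Gamma_0$ is within $|\Gamma_0|/N$ of a node. Fix also a linear map $\mathcal I\colon\mathbb R^N\to C(\Gamma_0)$ with $\mathcal I[c](x_n)=c_n$. We require it to be stable and of first order, as in [8, Definition 5.5].

**Assumption 3.** There is $\Lambda>0$, independent of $N$, such that

$$
\|\mathcal I[c]\|_\infty\le\Lambda\max_n|c_n|\quad\text{for all }c\in\mathbb R^N,
\qquad
\bigl\|\mathcal I[(\alpha(x_n))_n]-\alpha\bigr\|_\infty\le\Lambda\operatorname{Lip}(\alpha)\frac{|\Gamma_0|}{N}.
$$

The learned slip function is $\tilde\alpha:=\mathcal I[(\tilde\alpha_n)_n]$.

## 3. Error Analysis

We estimate the slip error in section 3.1 and the macroscopic error in section 3.2. Section 3.3 obtains (1.1) by substitution. The size of the learning error and the variation of the slip amount are measured by

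$$
\sigma:=\delta\sqrt{\eta_1^{-2}+\eta_2^{-2}},
\qquad
\lambda:=|\Gamma_0|/\gamma_3 .
$$

### 3.1. An Error Estimate for the Slip Amount

**Theorem 3.1.** *Let Assumptions 1–3 hold. If $\rho>0$ and the integer $N\ge1$ satisfy*

$$
\lambda/N\le\rho\qquad\text{and}\qquad N\sigma^2\le2\rho^2,
\tag{3.1}
$$

*then*

$$
\mathbb E\,\|\tilde\alpha-\alpha\|_\infty\le\Lambda C_0\gamma_1\,\rho\,(3+\rho).
\tag{3.2}
$$

*One can always take $\rho=\max\{\sigma,(\lambda\sigma^2)^{1/3}\}$ and $N=\lceil\lambda/\rho\rceil$.*

*Proof.* At the node $x_n$,

$$
\tilde\alpha_n=\alpha(x_n)(1+a_n)(1+b_n),
\qquad
a_n:=\frac{\langle s_1-r_1,h\rangle}{\langle r_1,h\rangle},
\quad
b_n:=\frac{\langle r_2-s_2,h\rangle}{\langle s_2,h\rangle}.
\tag{3.3}
$$

Cauchy–Schwarz in the numerators and Assumption 1 give $\mathbb E\,a_n^2\le\delta^2/\eta_1^2$ and $\mathbb E\,b_n^2\le\delta^2/\eta_2^2$. Hence $Q:=\sum_n(a_n^2+b_n^2)$ has $\mathbb E\,Q\le N\sigma^2\le2\rho^2$. Applying $2xy\le x^2+y^2$ to each term, we have for all $n$

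$$
|a_n|+|b_n|+|a_nb_n|\le\rho+\frac{Q}{2\rho}+\frac Q2 .
\tag{3.4}
$$

By Assumptions 2 and 3, almost surely,

$$
\begin{aligned}
\|\tilde\alpha-\alpha\|_\infty
&\le\Lambda\max_n|\tilde\alpha_n-\alpha(x_n)|+\Lambda C_0\gamma_1\frac{\lambda}{N}\\
&\le\Lambda C_0\gamma_1\Bigl(2\rho+\frac{Q}{2\rho}+\frac Q2\Bigr).
\end{aligned}
\tag{3.5}
$$

Taking the expectation gives (3.2). The stated choice of $\rho$ and $N$ satisfies (3.1), because $N\ge\lambda/\rho$ and $N\sigma^2\le\lambda\sigma^2/\rho+\sigma^2\le2\rho^2$. ∎

With the other parameters fixed, this choice gives an error of order $\delta^{2/3}$ as $\delta\to0$.

### 3.2. An Error Estimate for the Macro Solution

**Proposition 3.2.** *Let $u,v\in G+V$ solve (2.1) with positive slip functions $\alpha,\beta\in C(\Gamma_0)$, respectively. Then*

$$
|u-v|_{H^1}\le\frac{|G|_{H^1}}{4}\,\Bigl\|\frac{\alpha-\beta}{\sqrt{\alpha\beta}}\Bigr\|_\infty .
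$$

*Proof.* Both inequalities below are instances of $p\cdot q\le\frac14|p+q|^2$. Test the two equations with $u-v$ and subtract:

$$
|u-v|_{H^1}^2
=\int_{\Gamma_0}\frac1\alpha\Bigl(\frac\alpha\beta v-u\Bigr)\cdot(u-v)
\le\frac14\int_{\Gamma_0}\frac{(\alpha-\beta)^2}{\alpha\beta}\,\frac{|v|^2}{\beta}.
$$

Next, test the equation for $v$ with $G-v$, which equals $-v$ on $\Gamma_0$:

$$
\int_{\Gamma_0}\frac{|v|^2}{\beta}
=\int_{\Omega_0}\nabla v:(\nabla G-\nabla v)\le\frac14|G|_{H^1}^2 .
$$

The two displays together give the claim. ∎

For $\alpha,\beta\ge\alpha_0>0$, the right-hand side is at most $|G|_{H^1}\|\alpha-\beta\|_\infty/(4\alpha_0)$. This is [8, Proposition 5.8], without its hypothesis $\alpha,\beta\le1$.

**Corollary 3.3.** *In the setting of Theorem 3.1, suppose that $\alpha\ge\alpha_0>0$ almost surely. Let $u$ and $\tilde u$ solve (2.1) with slip functions $\alpha$ and $\max\{\tilde\alpha,\alpha_0\}$. Then*

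$$
\mathbb E\,|\tilde u-u|_{H^1}
\le\frac{|G|_{H^1}}{4\alpha_0}\,\mathbb E\,\|\tilde\alpha-\alpha\|_\infty
\le\frac{|G|_{H^1}}{4\alpha_0}\,\Lambda C_0\gamma_1\,\rho\,(3+\rho).
$$

*Proof.* Since $|\max\{\tilde\alpha,\alpha_0\}-\alpha|\le|\tilde\alpha-\alpha|$, this follows from Proposition 3.2 and (3.2). ∎

In [8] both slip functions are assumed to be at least $\alpha_0$. In that case the maximum has no effect.

### 3.3. Recovering the Square Root Bound

Theorem 5.7 of [8] lets $\gamma_1,\gamma_2,\gamma_3$ depend on $\epsilon$, and its hypotheses include

$$
\eta_1=\frac{\gamma_1}{\gamma_2},\qquad
\eta_2=\frac1{\gamma_2},\qquad
\lim_{\epsilon\to0}\frac{\gamma_1}{\gamma_2}
=\lim_{\epsilon\to0}\frac{\gamma_2}{\gamma_1\gamma_3}=0 .
\tag{3.6}
$$

Multiplying the two limits shows that $\lambda\to0$. Put

$$
B:=\sqrt{\frac{\delta|\Gamma_0|\gamma_2}{\gamma_1\gamma_3}},
\qquad
N_*:=\sqrt{\frac{|\Gamma_0|\gamma_1}{\delta\gamma_2\gamma_3}},
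\qquad
\kappa:=\sqrt{1+\gamma_1^2}.
$$

The right-hand side of (1.1) is $2\gamma_1CB$, and $N_*$ is the number of micro problems selected in [8].

**Corollary 3.4.** *Let Assumptions 1–3 and (3.6) hold, and let $N_*\ge1$. Then (1.1) holds with $N=\lceil N_*\rceil$ and $C=\frac12\Lambda C_0\kappa(3+\kappa\lambda)$.*

*Proof.* We have $\lambda=BN_*$, $\sigma=\kappa B/N_*$ and $N_*\le N\le2N_*$. Thus (3.1) holds with $\rho=\kappa B\le\kappa\lambda$, and (3.2) gives (1.1). ∎

The constant does not depend on $\delta$. The parameter $\gamma_1$ is the microscopic distance from the wall to the evaluation line, and if $\gamma_1\le1$, then $C\le4\Lambda C_0$ for all small $\epsilon$. A bound on $\gamma_1$ is also implicit in [8], where combining the two estimates absorbs a factor $1+\gamma_1+\delta\gamma_2$ into $C$.

If $N_*<1$, then (3.1) holds with $N=1$ and $\rho=\sigma=\kappa B/N_*=\kappa\lambda/N_*^2$. Theorem 3.1 therefore still gives (1.1) with a uniform constant, as long as $N_*$ stays bounded away from zero. This restriction cannot be removed.

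**Proposition 3.5.** *Let $0<\gamma_1<\gamma_2$, $\gamma_2\ge\sqrt2$ and $\gamma_3,\delta>0$. There are micro problems and approximate representors that satisfy Assumptions 1 and 2 with $C_0=1$, $\eta_1=\gamma_1/\gamma_2$ and $\eta_2=1/\gamma_2$, and for which*

$$
\|\tilde\alpha-\alpha\|_\infty\ge\delta\gamma_2=\gamma_1B/N_*
$$

*for every $N$ and every interpolant. In particular, (1.1) forces $C\ge1/(2N_*)$.*

*Proof.* See section 5.1. ∎

**Remark 1.** The intermediate results of [8] were not needed above, but they can be read off by the arguments used there. Identity (3.3) and $\mathbb E|a_nb_n|\le\delta^2/(\eta_1\eta_2)$ give the pointwise bound of [8, Corollary 5.3],

$$
\mathbb E\,|\tilde\alpha_n-\alpha(x_n)|\le C_0\gamma_1\Bigl(\frac\delta{\eta_1}+\frac\delta{\eta_2}+\frac{\delta^2}{\eta_1\eta_2}\Bigr).
$$

If one knows only that the left-hand side is at most $\delta\gamma_2$, replace the maximum in (3.5) by a sum. For $N_*\ge1$ and $N=\lceil N_*\rceil$, this bounds the expected error by $\Lambda(2+C_0)\gamma_1B$, which is [8, Theorem 5.6].

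## 4. Discussion and Outlook

Theorem 3.1 and Proposition 3.2 contain the whole passage from training loss to macroscopic error. The gain in rate comes from summing squared errors over the nodes, so that their first-order contribution grows like $\delta\sqrt N$. Summing first moments gives $\delta N$. Against an interpolation error of order $1/N$, these lead to $\delta^{2/3}$ and $\delta^{1/2}$, respectively.

The scope of the analysis is that of [8]. Alignment and Lipschitz continuity of the slip amount are hypotheses, and the exact and learned slip amounts are compared at the same micro data $h$. In the full HMM iteration, $h$ depends on the macroscopic flow. An estimate for the resulting fixed point would also require stability of that feedback, which we have not studied.

## 5. Appendix

### 5.1. A Flat Wall Example

*Proof of Proposition 3.5.* At every point of $\Gamma_0$ we use the horizontally periodic cell of [8, section 8.1] with a flat wall. Place the wall at $y=-\gamma_1$, the evaluation line at $y=0$ and the top at $y=H:=\sqrt{\gamma_2^2-\gamma_1^2}$. Write $(c,d)$ for the boundary field that equals $ce_x$ on the top and $de_x$ on the wall.

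Integrating the horizontal momentum equation over one period shows that the mean horizontal velocity is affine in $y$. Its value and slope at $y=0$ are therefore determined by its two boundary values, and the representors are

$$
r_1=\frac{(\gamma_1,H)}{\gamma_1+H},
\qquad
r_2=\frac{(1,-1)}{\gamma_1+H}.
$$

Take the Couette data $h=(1,0)$. Then $\alpha\equiv\gamma_1$, so Assumption 2 holds with $C_0=1$ and any $\gamma_3$. Choose

$$
s_1=\frac{(\gamma_1+\delta\gamma_2,\,H)}{\gamma_1+H},
\qquad
s_2=r_2 .
$$

Since $\gamma_1^2+H^2=\gamma_2^2$,

$$
\frac{\langle r_1,h\rangle}{\|r_1\|\|h\|}=\frac{\gamma_1}{\gamma_2},
\qquad
\frac{\langle s_2,h\rangle}{\|s_2\|\|h\|}=\frac1{\sqrt2}\ge\frac1{\gamma_2},
\qquad
\frac{\|s_1-r_1\|}{\|r_1\|}=\delta .
$$

Hence Assumption 1 holds. At every node $\tilde\alpha(x_n)=\gamma_1+\delta\gamma_2$, which proves the lower bound. ∎

For example, $\gamma_1=\sqrt\epsilon$, $\gamma_2=2$ and $\gamma_3=1/\epsilon$ satisfy the limits in (3.6). They also satisfy the remaining scaling conditions of [8], namely $\epsilon/\gamma_1\to0$ and $\gamma_1/\gamma_3\to0$. For fixed $\delta$ the error is at least $2\delta$, while the right-hand side of (1.1) tends to zero with $\epsilon$.
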